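# Range consistency of log-polar tracking with precise bearings: a quadratic map from turn to turn

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bearings-only (BO) tracking with Log-Polar Coordinates (LPC), the mean and covariance after an instant ownship turn are known in closed form. We ask whether the tracker built on them, the CFE-UKF, reports a reliable range variance over repeated turns. We assume a constant-velocity target, no process noise, accurate initial bearing and rates, and turns with a cross-range component. In the limit of dense, precise bearings, we prove that the log-range error and variance obey an explicit recursion that is independent of the geometry. In this recursion, the normalised squared error tends to $2-\sqrt3$ or diverges doubly exponentially, except at two initial errors. For a correctly specified Gaussian prior, the probability of divergence exceeds 2.6% at every prior variance and tends to 5.34% as that variance vanishes. If every turn is processed as $m$ equal, back-to-back instant pieces, this limit rises to 15.7% at $m=4$. For $m\ge5$, divergence is almost sure at every prior variance. The tracker's third- and fourth-moment monitors are asymptotically the same on divergent and convergent runs.

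## I. Introduction

Suppose that an ownship follows a target by measuring only its bearing. Straight legs reveal the bearing and two rates, but the range emerges only when the ownship turns. The operator keeps turning until the tracker reports a small range variance, and needs to know whether that report can be believed.

Modified Polar Coordinates [1] and LPC [2] both isolate range from the observable variables. Xiourouppa, Mikhin, Humphries and Maclean [3] derived all moments of a Gaussian LPC state after an instant turn. Their CFE-UKF uses the first two inside an Unscented Kalman Filter (UKF), and the next two to monitor convergence. They also propose representing a gradual manoeuvre by many instant ones.

Gaussian filters are known to struggle with precise non-linear measurements [4], [5]. Jiang, Shi and Moura [6] prove that an update is overconfident on average when its moments carry random, unbiased errors. Jiang, Tao and Moura [7] analyse quadratic measurements, including exact moments computed from an understated prior, and observe rare large-error runs in simulation. The theory in these works concerns a single update. We are not aware of a result that determines which runs become overconfident when exact moments are used repeatedly from a correct prior.

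The main contribution of this paper is such a result for the CFE-UKF, in the precise-bearing limit and under the assumptions of Section II. In Section III we reduce the four-dimensional filter to two scalar equations, classify their solutions, and prove a sharp threshold for subdividing a turn. Section IV applies the results to coverage, monitoring and tuning. Section V concludes.

## II. Log-Polar Tracking with Precise Bearings

### A. Legs and Turns

Let $\beta$ be the bearing, $r$ the range and $\rho=\ln r$. We write the state as $(\mathbf o,\rho)$, where $\mathbf o=[\beta,\dot\beta,\dot\rho]$. On a straight leg,

$$\dot{\mathbf o}=\mathbf f(\mathbf o)=[o_2,\,-2o_2o_3,\;o_2^2-o_3^2],\qquad \dot\rho=o_3. \tag{1}$$

An instant change $\mathbf u=[u_x,u_y]$ of ownship velocity applies the map

$$\mathbf h(\mathbf o,\rho)=\big(\mathbf o-e^{-\rho}\mathbf c(\beta),\,\rho\big), \tag{2}$$

where $\mathbf c(\beta)=[0,\;u_x\cos\beta-u_y\sin\beta,\;u_x\sin\beta+u_y\cos\beta]$.

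The CFE-UKF carries a mean $\boldsymbol\mu$ and covariance $\Sigma$. On legs it is a UKF with the usual symmetric sigma points and any fixed tuning. At a turn it adopts the exact mean and covariance of $\mathbf h(\mathbf x)$ for $\mathbf x\sim\mathcal N(\boldsymbol\mu,\Sigma)$.

We denote the errors by $\mathbf e=\boldsymbol\mu_o-\mathbf o$ and $\delta=\mu_\rho-\rho$, and their reported covariances by $P$ and $v$. The *normalised error* is $\xi=\delta/\sqrt v$.

### B. Subdivided and Scaled Turns

Statistical linear regression [8] decomposes the exact post-turn covariance as

$$\Sigma^+=D\Sigma D^{\mathsf T}+\Omega. \tag{3}$$

Here $D$ is the expected Jacobian of $\mathbf h$, and $\Omega\succeq0$ is the covariance of the regression residual. Both have closed forms. A turn update of *index* $m$ is either of the following.

- **Subdivided**, for an integer $m\ge1$: apply the closed-form update $m$ times with velocity change $\mathbf u/m$, with no time or measurement between the pieces.
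- **Scaled**, for a real $m>0$: apply it once, with $\Omega/m$ in place of $\Omega$.

For $m=1$, both are the CFE-UKF. The first is the discretisation proposed in [3], applied to an acceleration of fixed direction and negligible duration.

### C. Assumptions

1. The trajectories are fixed and the range never vanishes. The target has constant velocity. The ownship alternates instant turns with legs of positive, finite duration. Each turn has a cross-range component: $c_2(\beta)\ne0$ at the true bearing.
2. Unwrapped bearings arrive every $\Delta t$, with independent $\mathcal N(0,\epsilon^2/\Delta t)$ errors. The filter uses this variance and no process noise.
3. Just before the first turn, $\Sigma=\operatorname{diag}(\epsilon^2\Gamma,v_0)$ and $\mathbf e\sim\mathcal N(0,\epsilon^2\Gamma)$, for fixed $\Gamma\succ0$ and $v_0>0$. The error $\delta_0$ is either fixed or drawn from $\mathcal N(0,v_0)$. We call the second case *calibrated*. These errors and the measurement noise are independent.

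The *precise-bearing limit* is $\Delta t\to0$ followed by $\epsilon\to0$, over a fixed number of turns. Whenever the number of turns tends to infinity below, it does so after this limit.

## III. Range Error from Turn to Turn

### A. The Reduced Recursion

Define

$$k=k(v)=\frac{v}{v+(e^v-1-v)/m},$$

$$F_v(\delta)=\delta+k\big(1-e^{\delta-v/2}\big),\qquad V(v)=v(1-k).$$

**Theorem 1 (Reduction).** Under Assumptions 1–3, use an update of index $m$ at every turn. For each $n$, the pair $(\delta,v)$ at the end of the leg following turn $n$ converges in probability, in the precise-bearing limit, to the solution $(\delta_n,v_n)$ of

$$\delta_{n+1}=F_{v_n}(\delta_n),\qquad v_{n+1}=V(v_n). \tag{4}$$

The proof is in Appendix A. To interpret (4), note that the jump in bearing rate reveals $1/r$, and the filter regresses $\rho$ linearly on this value. At $v=0$ the error map is $\delta+1-e^\delta$, which is Newton's iteration for $e^{-\mu_\rho}=1/r$. A similar connection is classical for iterated Kalman updates [9].

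For $m=1$ and a calibrated start, direct integration gives $\mathbb E[\delta_1]=0$ and $\mathbb E[\delta_1^2]=v_1$. The first two error moments are therefore exactly right after one turn.

### B. The Quadratic Map

Since $V$ is continuous and $0<V(v)<v$, we have $v_n\downarrow0$. The normalised error obeys $\xi_{n+1}=T_{v_n}(\xi_n)$, where

$$T_v(\xi)=F_v(\sqrt v\,\xi)/\sqrt{V(v)}.$$

Each $T_v$ is strictly concave. Set $a=\sqrt{m/2}$ and $j=1-k$. Taylor expansion gives

$$j=\frac v{2m}\Big[1+\frac v3-\frac v{2m}+O(v^2)\Big], \tag{5}$$

$$T_v(\xi)=a\Big[1-\xi^2+\sqrt v\Big(\big(1+\tfrac1m\big)\xi-\tfrac13\xi^3\Big)\Big]+O(v). \tag{6}$$

Expansion (6) holds in $C^1$ on compact sets, because $T_v(\xi)$ is analytic in $(\sqrt v,\xi)$ at $v=0$. Maximising over $\delta$ also gives

$$\max F_v=v/2+\psi(j),\qquad \psi(j)=-\ln(1-j)-j. \tag{7}$$

The limit $T_0(\xi)=a(1-\xi^2)$ is affinely conjugate to the logistic map with parameter $1+\sqrt{1+2m}$. Its fixed points are $1/\lambda$ and $-\lambda$, where

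$$\lambda=\lambda_m=\frac{1+\sqrt{1+2m}}{\sqrt{2m}}.$$

The dynamics of $T_0$ are classical [10]. Our task is to control the varying maps $T_{v_n}$. We call a solution of (4) a *run*, and call it *overconfident* if $|\xi_n|\to\infty$.

**Proposition 1 (Escape).** Fix $m>0$.

(i) For each $\eta>0$ there is $\bar v>0$ such that, if $v_n\le\bar v$ and $|\xi_n|\ge\lambda+\eta$ for some $n$, the normalised error tends to $-\infty$.

(ii) Every run has $\delta_n\to0$.

(iii) Every overconfident run has $\xi_n\sim-a^{-1}\exp(\gamma2^n)$ for some $\gamma>0$.

*Proof.* We have $T_0(\pm\lambda)=-\lambda$, and $|T_0'|>2$ for $|\xi|\ge\lambda$. For small $v$, the values of $T_v$ at $\pm(\lambda+\eta)$ are thus below $-\lambda-2\eta$, and its slopes there have the signs of $T_0'$ and magnitude above 2. Concavity gives

$$T_v(\xi)\le-\lambda-2(|\xi|-\lambda)\qquad\text{for }|\xi|\ge\lambda+\eta,$$

which proves (i).

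If $\xi_n$ is bounded, (ii) is immediate. Otherwise $\delta_n$ is eventually negative by (i). It then increases, since $F_v(\delta)>\delta$ for $\delta<0$. Its limit is a fixed point of $\delta+1-e^\delta$, so it is zero.

On an overconfident run, $v_n=o(\delta_n^2)$ and $\delta_{n+1}=-\delta_n^2/2+O(v_n+|\delta_n|^3)$. By (5), $y_n=\ln(a|\xi_n|)$ satisfies $y_{n+1}=2y_n+o(1)$. Summing the increments of $2^{-n}y_n$ gives $y_n=\gamma2^n+o(1)$. Finally, $\gamma>0$ because $y_n\to\infty$. ∎

The estimate thus always converges, and what fails is the reported uncertainty. Let $p_m(v_0)$ be the probability that a calibrated run is overconfident, and let $\Phi$ be the standard normal distribution function.

### C. Classification of Runs for the CFE-UKF

For $m=1$ we have $\lambda^2=2+\sqrt3$, so $\lambda\approx1.932$.

**Theorem 2 (Classification).** Let $m=1$. For every $v_0>0$ there are $\delta_-<0<\delta_+$ such that the run (4)

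(i) has $\xi_n^2\to2-\sqrt3$ if $\delta_-<\delta_0<\delta_+$;

(ii) has $\xi_n^2\to2+\sqrt3$ if $\delta_0=\delta_\pm$;

(iii) is overconfident otherwise.

Moreover, $p_1(v_0)>\Phi(-\lambda_1)>2.6\%$ for all $v_0$, and $p_1(v_0)\to1/2$ as $v_0\to\infty$.

The proof needs three inequalities that hold at every variance. They are verified in Appendix B.

**Lemma 1 (Global bounds).** Let $m=1$, $v>0$ and $U(v)=\max(\sqrt v,3v/2)$. Then

(a) $F_v>0$ on $[0,U(v)]$;

(b) $F_v\le U(V(v))$ on $\mathbb R$;

(c) $T_v(\xi)<\xi$ for $\xi\le-\lambda$.

*Proof of Theorem 2.* By (b), $\delta_n\le U(v_n)$ for $n\ge1$. We first classify the sequences starting from any $\delta_1\in(-\infty,U(v_1)]$.

Call a sequence type A if $\delta_n\ge0$ for some $n\ge1$. By (a) and (b), all later errors are positive, and eventually $\xi_n\in[0,1]$. The set $\Lambda$ of limit points of $\xi_n$ satisfies $T_0(\Lambda)=\Lambda$. Hence

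$$\Lambda\subset T_0^3([0,1])=\Big[\tfrac1{2\sqrt2},\tfrac7{8\sqrt2}\Big].$$

On this interval $|T_0'|\le7/8$, so $\Lambda$ is a single fixed point. Thus $\xi_n^2\to\lambda^{-2}=2-\sqrt3$.

Any other sequence stays negative. For each $\eta>0$ and small $v$, the increment $T_v(\xi)-\xi$ is bounded below by a positive constant on $[-\lambda+\eta,0]$. A late visit to this interval would therefore lead to type A, so $\limsup\xi_n\le-\lambda$. By Proposition 1, either $\xi_n\to-\lambda$ (type B) or $\xi_n\to-\infty$ (type C). By (c), any sequence that reaches $\xi_n\le-\lambda$ decreases strictly from then on, and is of type C.

Types A and C both occur. They are relatively open conditions on $\delta_1$, by (a) and Proposition 1(i) respectively. By connectedness, some $\delta_1^*<0$ is of type B.

This value is unique. Two distinct negative sequences remain distinct, because $F_v$ increases strictly on $(-\infty,0]$. If both normalised errors tended to $-\lambda$, their separation would eventually at least double at each step, which is absurd. By connectedness again, values below $\delta_1^*$ are of type C and values above it are of type A.

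The function $F_{v_0}$ is strictly concave, tends to $-\infty$ at both ends, and is positive on $[0,U(v_0)]$. So $F_{v_0}=\delta_1^*$ has exactly two roots, $\delta_-<0$ and $\delta_+>U(v_0)$. This proves (i)–(iii). By (c), $\delta_->-\lambda\sqrt{v_0}$, which gives the lower bound on $p_1$.

Now let $v_0>1$, and let $n$ be the first index with $v_n\le1$. Since $V$ is increasing, $v_n>V(1)>e^{-1}$. Each step raises $\delta$ by less than $k\le\ln(v/V(v))$, so $\delta_n\le\delta_0+\ln v_0+1$. If $\delta_0\le-\ln v_0-3$, then $\xi_n\le-2$ and the run is overconfident. Hence $\delta_-/\sqrt{v_0}\to0$ as $v_0\to\infty$. Since $\delta_+>3v_0/2$, it follows that $p_1(v_0)\to1/2$. ∎

### D. A Sharp Threshold for Subdivided Turns

**Theorem 3 (Threshold at four pieces).** For the recursion (4) with a calibrated start:

(i) if $0<m\le4$, then $p_m(v_0)\to2\Phi(-\lambda_m)$ as $v_0\to0$;

(ii) if $m>4$, then $p_m(v_0)=1$ for every $v_0>0$.

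*Table I. Probability of overconfidence as $v_0\to0$.*

| $m$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Probability | 5.34% | 10.6% | 13.7% | 15.7% | 100% |

*Proof.* The maximum of $T_0$ is $a$, and $a-\lambda$ has the sign of $m-4$. Proposition 1(i) gives $\liminf_{v_0\to0}p_m(v_0)\ge2\Phi(-\lambda)$. For (i), it remains to trap the runs that start inside $(-\lambda,\lambda)$.

*Case $m<4$.* For small $\eta>0$, the map $T_0$ sends $[-\lambda+\eta,\lambda-\eta]$ into its interior. So does $T_v$ for all sufficiently small $v$. Let $v_0\to0$ and then $\eta\to0$.

*Case $m=4$.* Here $a=\lambda=\sqrt2$, and the correction terms decide the outcome. From (5)–(7),

$$\max T_v=\sqrt2\big(1-\tfrac{17}{192}v+O(v^2)\big),$$

$$T_v(\sqrt2)=-\sqrt2+\tfrac76\sqrt v+O(v),$$

$$T_v(-\sqrt2+\sqrt v)=-\sqrt2+\tfrac{17}6\sqrt v+O(v).$$

Put $I_v=[-\sqrt2+\sqrt v,\sqrt2]$. Since $\sqrt{V(v)}=O(v)$, concavity gives $T_v(I_v)\subset I_{V(v)}$ for small $v$. This completes (i).

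*Case $m>4$.* Choose $\ell\in(\lambda,a)$. Equip $I=[-\ell,\ell]$ with the finite measure $d\pi=(a^2-\xi^2)^{-1/2}d\xi$, a version of the classical arcsine weight for quadratic maps.

The two inverse branches $\pm\sqrt{1-y/a}$ of $T_0$ send $I$ into its interior. A change of variables gives, for measurable $E\subset I$,

$$\pi(T_0^{-1}E)=\int_E\sqrt{\frac{a+y}{a^3-a+y}}\;d\pi(y)\le\frac2{\sqrt m}\,\pi(E).$$

The inequality holds because the integrand increases with $y$ when $a^2>2$, and equals $2/\sqrt m$ at $y=a$.

For small $v$, the strictly concave map $T_v$ also has exactly two inverse branches on $I$. They converge in $C^1$ to those of $T_0$. Hence there is $\kappa<1$ with $\pi(T_v^{-1}E)\le\kappa\pi(E)$ for all small $v$.

Let $E_n$ be the set of values of $\xi_n$ whose sequence remains in $I$ from time $n$ onwards. For large $n$ we have $E_n=T_{v_n}^{-1}E_{n+1}$. Thus $\pi(E_n)\le\kappa^i\pi(I)$ for every $i$, and $E_n$ is a null set.

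By Proposition 1(i), a run that is not overconfident has $\xi_n\in E_n$ for all large $n$. The map $\delta_0\mapsto\xi_n$ is analytic and non-constant, so preimages of null sets are null. This proves (ii). ∎

## IV. Applications to Tracker Assessment

### A. Coverage after a Few Turns

For a calibrated start, $\xi_n$ has no atoms. By Theorem 1, the probability that the filter's normalised error exceeds $\ell$ in magnitude therefore converges to $\Pr(|\xi_n|>\ell)$.

Let $m=1$ and $\ell>\lambda$. Taking preimages under $T_0$ shows that this probability tends to $2\Phi(-\ell_n)$ as $v_0\to0$, where

$$\ell_0=\ell,\qquad \ell_{n+1}=\big(1+\sqrt2\,\ell_n\big)^{1/2}.$$

*Table II. Limiting tail probabilities for the CFE-UKF.*

| Turns $n$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Beyond 3 standard deviations | 0.27% | 2.2% | 4.0% | 4.8% |
| Beyond 10 standard deviations | $\approx0$ | 0.01% | 1.1% | 3.2% |

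Much of the effect is present after three turns, however small the prior variance. The simulations in [3] start at the true range. In (4) with $m=1$, that start always lies in the convergent interval of Theorem 2, so a consistency test needs to randomise the initial range.

### B. Monitoring by Third and Fourth Moments

The metrics $M_3$ and $M_4$ of [3] are the Frobenius norms of the third and fourth cumulant tensors of $\mathbf h(\mathbf x)$. Let $M_{q,n}$ be the precise-bearing limit of $M_q$ for the whole of turn $n+1$. Let $M^0_{q,n}$ be the same quantity with $\delta_n$ replaced by zero.

**Corollary 1 (The monitors miss overconfidence).** For $q=3,4$ and every run, $M_{q,n}/M^0_{q,n}\to1$. If $|\mathbf u|/r$ is bounded over the turns, then also $M_{q,n}\to0$.

*Proof.* The moments are continuous in $(\boldsymbol\mu,\Sigma)$, and Appendix A shows that $\mathbf e$ and $P$ vanish before each turn. The limiting cumulants are thus those of $(-e^{-X}\mathbf c,X)$, with $X\sim\mathcal N(\rho+\delta_n,v_n)$.

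An entry with $i$ rate indices depends on $\delta_n$ only through the factor $e^{-i\delta_n}$. So the ratio lies between $e^{-q|\delta_n|}$ and $e^{q|\delta_n|}$, and Proposition 1(ii) applies. If $|\mathbf u|/r$ is bounded, then $M^0_{q,n}=O(v_n^{q/2})$. ∎

Under that bound, an overconfident run eventually passes any fixed positive threshold on these metrics.

### C. Choosing the Turn Update

In this regime, Theorem 3 favours merging collinear velocity changes that follow one another immediately. Subdivision treats $m$ copies of the same residual as independent, and so divides its variance by $m$.

The scaled update moves in the opposite direction. To obtain a small-prior failure probability $2\Phi(-\ell)$ with $\ell\ge\lambda_1$, multiply $\Omega$ in (3) by

$$1/m=\tfrac12(\ell-1/\ell)^2.$$

For example, a factor of four gives $\ell=\sqrt2+\sqrt3$ and lowers 5.34% to 0.17%. The factor does not depend on the geometry. No finite factor makes this limiting probability zero.

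## V. Conclusions and Future Work

Exact moments at each turn do not guarantee a consistent range estimate. In the precise-bearing limit without process noise, the CFE-UKF reduces to the recursion (4). Theorem 2 classifies all its runs. Theorem 3 shows that subdividing each turn into five or more equal instant pieces makes almost every run overconfident.

For a fixed sensor, (4) is informative only while $\sqrt{v_n}$ dominates the remainder in Appendix A, which is $O(\epsilon^{2/3})$ in probability for each fixed $n$. We make no claim about infinitely many turns at fixed noise. Process noise, acquisition from broad initial rates, and manoeuvres with bearings taken between their pieces remain to be studied.

## Appendix A: Proof of Theorem 1

Let $\mathbf i_1,\mathbf i_2,\mathbf i_3$ be coordinate vectors and put $\tau=\epsilon^{2/3}$. Define

$$\mathbf b=P^{-1}\Sigma_{o\rho},\qquad w=v-\mathbf b^{\mathsf T}P\mathbf b,\qquad \chi=\delta-\mathbf b\cdot\mathbf e.$$

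Thus $w$ and $\chi$ are the variance and error that the filter would have for $\rho$ if it were told $\mathbf o$. We show that a turn sets them to the values in (4), and that a leg nearly preserves them.

### 1. Dense Sampling

Write $\mathbf f(\boldsymbol\mu_o+\mathbf z)=\mathbf f(\boldsymbol\mu_o)+A\mathbf z+\mathbf q(\mathbf z\mathbf z^{\mathsf T})$, where

$$\mathbf q(S)=[0,\,-2S_{23},\;S_{22}-S_{33}].$$

Let $\tilde A$ be the $4\times4$ Jacobian of (1) at $\boldsymbol\mu$. Symmetric sigma points reproduce the covariance and have zero third central moments. Up to $O(\Delta t^2)$, a time update therefore adds $\Delta t\,(\mathbf f(\boldsymbol\mu_o)+\mathbf q(P),\,\mu_3)$ to the mean and $\Delta t(\tilde A\Sigma+\Sigma\tilde A^{\mathsf T})$ to the covariance.

The measurement is linear, with gain $\Delta t\,\epsilon^{-2}\Sigma\mathbf i_1+O(\Delta t^2)$. Represent its errors as $\epsilon\Delta W/\Delta t$ for a Brownian motion $W$. The limiting equations, an instance of the continuous-time UKF [11], are

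$$\begin{aligned}
d\mathbf e&=(A\mathbf e+\mathbf g)\,dt+\epsilon^{-2}P\mathbf i_1\,d\nu,\\
d\delta&=e_3\,dt+\epsilon^{-2}\mathbf b^{\mathsf T}P\mathbf i_1\,d\nu,\\
\dot\Sigma&=\tilde A\Sigma+\Sigma\tilde A^{\mathsf T}-\epsilon^{-2}\Sigma\mathbf i_1\mathbf i_1^{\mathsf T}\Sigma,
\end{aligned}\tag{8}$$

where $d\nu=\epsilon\,dW-e_1dt$ and $\mathbf g=\mathbf q(P-\mathbf e\mathbf e^{\mathsf T})$.

To justify the limit, fix a path of $W$ and use the variables $(\boldsymbol\mu-\epsilon^{-1}\Sigma\mathbf i_1W,\Sigma)$. Then (8) becomes an ordinary differential equation, continuous in time and locally Lipschitz in the state. The filter is its Euler scheme, with an additional error $O(\Delta t|\Delta W|+\Delta t^2)=o(\Delta t)$ per step. It therefore converges uniformly on every compact interval where the solution exists with $\Sigma\succ0$.

Turn updates are continuous, and the finitely many steps containing a turn add a vanishing error. It suffices to study (8) as $\epsilon\to0$.

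### 2. A Turn

Call the filter state *$K$-regular* if

$$K^{-1}\epsilon^2I\preceq P\preceq K\epsilon^2I,\qquad |\mathbf e|\le K\tau,\qquad |\mathbf b|,\;|\delta|,\;v,\;1/v\le K.$$

Below, $C$ and the implied constants depend only on $K$, $m$ and the true trajectory, and $\epsilon$ is sufficiently small.

**Lemma 2 (Turn).** Apply a turn update to a $K$-regular state, and set $\mathbf c=\mathbf c(\mu_\beta)$. Afterwards,

$$C^{-1}\epsilon^2I\preceq P\preceq C(\epsilon^2I+\mathbf c\mathbf c^{\mathsf T}),\qquad |P^{-1}\mathbf c|+|\mathbf b|\le C, \tag{9}$$

$$\mathbf e=\alpha\mathbf c+\mathbf p,\qquad|\alpha|\le C,\quad|\mathbf p|\le C\tau,\quad |c_2|\ge1/C. \tag{10}$$

Moreover, $\chi=F_v(\delta)+O(\tau)$ and $w=V(v)+O(\epsilon^2)$.

*Proof.* Put $\bar s=e^{-\mu_\rho+v/2}$. For $X\sim\mathcal N(\mu_\rho,v)$, write

$$e^{-X}=\bar s-\bar s(X-\mu_\rho)+R.$$

The residual $R$ has mean zero and variance $\bar s^2(e^v-1-v)$. It is uncorrelated with every variable that is jointly Gaussian with $X$.

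First suppose $\Sigma=\operatorname{diag}(0,0,0,v)$. Each piece of a subdivided turn preserves the law of bearing and log-range. It acts on the first two moments as its affine part plus an independent copy of $-\mathbf cR/m$. The affine parts compose to that of the whole turn, and they fix the direction $\mathbf c$. Hence both updates of index $m$ give residual covariance $\mathbf c\mathbf c^{\mathsf T}\operatorname{Var}(R)/m$.

A regular covariance differs from this diagonal matrix by $O(\epsilon^2)$. The closed-form moments are polynomials in $(\boldsymbol\mu,\Sigma)$ and in exponentials, sines and cosines of linear forms in these variables [3], so they are smooth. Therefore

$$P^+=\frac{\bar s^2v}{k}\mathbf c\mathbf c^{\mathsf T}+O(\epsilon^2),\qquad \Sigma^+_{o\rho}=\bar sv\,\mathbf c+O(\epsilon^2), \tag{11}$$

and $\mathbf e^+=(e^{-\rho}-\bar s)\mathbf c+O(\tau)$. With Assumption 1, this gives (10) and the upper bound on $P^+$.

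Regularity implies $\Sigma\succeq\epsilon^2I/C$. By (2), $(D-I)^2=0$, so $D^{-1}=2I-D$ is bounded. Applying (3), once per piece if necessary, gives $\Sigma^+\succeq\epsilon^2I/C$.

Multiply the first identity of (11) by $(P^+)^{-1}$ on the left and by $\mathbf c$ on the right. This shows $(P^+)^{-1}\mathbf c=O(1)$, and the second identity then gives $\mathbf b^+=O(1)$.

Finally, $P^+\mathbf b^+=\Sigma^+_{o\rho}$ yields $\mathbf b^+\cdot\mathbf c=k/\bar s+O(\epsilon^2)$. Substitute this into $w$ and $\chi$, using $e^{-\rho}/\bar s=e^{\delta-v/2}$. ∎

### 3. A Leg

Let the leg occupy $[0,L]$, and set $G(t)=\int_0^t(|\mathbf e|^2+\|P\|)\,ds$.

**Lemma 3 (Leg).** Start (8) from a state given by Lemma 2. There is a random variable $Z\ge1$ with $\mathbb E[Z^2]\le C$ such that, whenever $Z^2\tau$ is below a fixed positive constant, the solution exists on $[0,L]$ and

$$G(L)+|\mathbf e_L|+|\chi_L-\chi_0|\le CZ^2\tau,$$

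$$C^{-1}\epsilon^2I\preceq P_L\preceq C\epsilon^2I,\qquad|\mathbf b_L|\le C,\qquad w_L=w_0.$$

*Proof.* We work on the interval of existence, stopped at $L$ or when $G$ reaches 1. Let $\dot\Psi=A\Psi$ with $\Psi_0=I$. Since $\|A\|\le C(1+|\mathbf e|)$, Cauchy–Schwarz gives $\int_0^t\|A\|\le C\sqrt t$. Thus $\Psi^{\pm1}$ are bounded and $\Psi_t=I+O(\sqrt t)$.

Put $\boldsymbol\varphi=\Psi^{\mathsf T}\mathbf i_1$. Then $\dot{\boldsymbol\varphi}=\Psi^{\mathsf T}\mathbf i_2$. Since $c_1=0$, we have $\boldsymbol\varphi_t\cdot\mathbf c=c_2t+O(t^{3/2})$, so

$$t^3/C\le\int_0^t(\boldsymbol\varphi\cdot\mathbf c)^2ds\le Ct^3. \tag{12}$$

*Covariance.* By (8), the matrix $J=\epsilon^2\Psi^{\mathsf T}P^{-1}\Psi$ satisfies $\dot J=\boldsymbol\varphi\boldsymbol\varphi^{\mathsf T}$. Write $\mathbf z=z_\parallel\mathbf c+\mathbf z_\perp$, with $\mathbf z_\perp\perp\mathbf c$. From (9) and (12) respectively,

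$$|\mathbf z_\perp|^2+\tau^3z_\parallel^2\le C\mathbf z^{\mathsf T}J_0\mathbf z,\qquad t^3z_\parallel^2\le C\int_0^t(\boldsymbol\varphi\cdot\mathbf z)^2ds+C|\mathbf z_\perp|^2.$$

Combining these gives

$$\mathbf z^{\mathsf T}J_t\mathbf z\ge C^{-1}\big(|\mathbf z_\perp|^2+(t+\tau)^3z_\parallel^2\big). \tag{13}$$

Hence $\|J_t^{-1}\|\le C(t+\tau)^{-3}$ and $\|P_t\|\le C\tau^3/(t+\tau)^3$. Also $J_t\preceq CI$ by (9). These give both bounds on $P_L$, once we show that the solution reaches $L$.

*Error.* Equation (8) gives $d(J\Psi^{-1}\mathbf e)=J\Psi^{-1}\mathbf g\,dt+\epsilon\boldsymbol\varphi\,dW$. With $\mathbf N_t=\int_0^t\boldsymbol\varphi\,dW$,

$$\Psi_t^{-1}\mathbf e_t=J_t^{-1}J_0(\alpha\mathbf c+\mathbf p)+\int_0^tJ_t^{-1}J_u\Psi_u^{-1}\mathbf g_u\,du+\epsilon J_t^{-1}\mathbf N_t. \tag{14}$$

For $u\le t$, the vector $\mathbf y=\mathbf z-J_t^{-1}J_u\mathbf z$ satisfies

$$\mathbf y^{\mathsf T}J_t\mathbf y=\int_u^t(\boldsymbol\varphi\cdot\mathbf y)(\boldsymbol\varphi\cdot\mathbf z)\,ds.$$

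Cauchy–Schwarz and (13) therefore imply

$$|J_t^{-1}J_u\mathbf z|\le|\mathbf z|+C(t+\tau)^{-3/2}\Big(\int_u^t(\boldsymbol\varphi\cdot\mathbf z)^2ds\Big)^{1/2}. \tag{15}$$

We bound the terms of (14) in turn.

- By (9), $|J_0\mathbf c|\le C\tau^3$. The $\alpha\mathbf c$ term is thus at most $C\tau/(t+\tau)$.
- By (15), the $\mathbf p$ term has the same bound.
- For $\mathbf z=\Psi_u^{-1}\mathbf g_u$ we have $\boldsymbol\varphi_u\cdot\mathbf z=0$, because $\mathbf g$ has zero first component. So $|\boldsymbol\varphi_s\cdot\mathbf z|\le C(s-u)|\mathbf g_u|$. By (15), the integral term is at most $C\int_0^t|\mathbf g|\le CG(t)$.
- By (13), $\mathbf N^{\mathsf T}J_t^{-1}\mathbf N\le C\big(|\mathbf N|^2+(\mathbf c\cdot\mathbf N)^2/(t+\tau)^3\big)$. The noise term is thus at most $CZ\tau/(t+\tau)$, where

$$Z^2=1+\sup_t|\mathbf N_t|^2+\sup_t\frac{\tau(\mathbf c\cdot\mathbf N_t)^2}{(t+\tau)^4}.$$

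Doob's inequality bounds the expectation of the first supremum. By Doob's inequality and (12), the block $2^i\tau\le t+\tau<2^{i+1}\tau$ contributes at most $C2^{-i}$ to the expectation of the second. Hence $\mathbb E[Z^2]\le C$.

We have shown $|\mathbf e_t|\le CZ\tau/(t+\tau)+CG(t)$. Squaring and integrating gives

$$G(t)\le CZ^2\tau+CG(t)^2,$$

where we may take $C\ge1$. If $4C^2Z^2\tau<1$, continuity from $G(0)=0$ forces $G\le2CZ^2\tau<1$ throughout. Then $\mathbf e$ and $P^{\pm1}$ stay bounded, so their equations are solvable up to $L$, and $|\mathbf e_L|\le CZ^2\tau$.

*Range.* Differentiate $\Sigma_{o\rho}=P\mathbf b$, $w$ and $\chi$ using (8). All measurement terms cancel, leaving

$$\dot{\mathbf b}=\mathbf i_3-A^{\mathsf T}\mathbf b,\qquad\dot w=0,\qquad\dot\chi=-\mathbf b\cdot\mathbf g.$$

So the full solution exists with $\Sigma\succ0$, the vector $\mathbf b$ stays bounded, and $|\chi_L-\chi_0|\le CG(L)$. ∎

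### 4. Completion of the Proof

Fix $\eta>0$ and condition on a $K$-regular state before a turn. At the end of the next leg, the error is $\chi_L+\mathbf b_L\cdot\mathbf e_L$ and the variance is $w_L+\mathbf b_L^{\mathsf T}P_L\mathbf b_L$.

Lemmas 2 and 3 and Markov's inequality give a constant $K'$ with the following property. For small $\epsilon$, with probability at least $1-\eta$, the new state is $K'$-regular, and its error and variance lie within $K'\tau$ of $(F_v(\delta),V(v))$.

By Assumption 3, the initial state is $K$-regular with probability at least $1-\eta$ for large $K$. The recursion (4) is locally Lipschitz, so induction over finitely many turns proves Theorem 1. ∎

## Appendix B: Proof of Lemma 1

Here $k=v/(e^v-1)$. This function is decreasing and convex, with $k(0)=1$ and $k'(0)=-1/2$. Consequently $j/v$ decreases and $j\le v/2$. Put $s=\sqrt v$.

(a) We have $F_v(0)>0$ and $F_v(3v/2)=v/2$. Since $e^{s-s^2/2}\le1+s$, also $F_v(s)\ge s(1-k)>0$. Concavity proves the claim.

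(b) For $v\le1$, we have $j/v\ge j(1)>0.418$. The ratio $\psi(j)/j$ increases with $j$ and is below $0.295$ at $v=1$. By (7),

$$\frac{\max F_v}{\sqrt{V(v)}}=\frac12\sqrt{\frac vj}+\frac{\psi(j)}j\sqrt{\frac jv}<0.774+0.209<1.$$

For $v\ge1$, set

$$H(v)=\tfrac32V(v)-\max F_v=1+v+\ln k-k\big(1+\tfrac32v\big).$$

Using $vk'=k(1-v-k)$, we obtain

$$vH'(v)=1-k(2-v-k)\big(1+\tfrac32v\big).$$

This is positive for $v\ge2$. For $1\le v<2$ it is positive because $k(2-v-k)\le k(1-k)\le1/4$. Finally,

$$H(1)=2-\ln(e-1)-\frac5{2(e-1)}>2-0.5414-1.4550>0.$$

(c) Let $\xi=-\ell$ with $\ell\ge\lambda$, and put $x=\ell s+s^2/2$. Since $k=(1-\sqrt j)(1+\sqrt j)$, the claim is equivalent to

$$(1+\sqrt j)(1-e^{-x})<\ell s.$$

We have $\sqrt j\le s/\sqrt2$ and $1-e^{-x}<x/(1+x/2)$. It therefore suffices that

$$\ell\Big(1+\frac x2\Big)-\Big(1+\frac s{\sqrt2}\Big)\Big(\ell+\frac s2\Big)=\frac s2\big(\ell^2-\sqrt2\,\ell-1\big)+\frac{s^2}4\big(\ell-\sqrt2\big)\ge0.$$

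This holds because $\lambda>\sqrt2$ is the positive root of $\ell^2-\sqrt2\,\ell-1$. ∎
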